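# How Much Can Throwing Away Logged Bandit Feedback Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a new policy is evaluated from the logs of several historic policies, deleting part of the data can lower the variance of the estimate. Agarwal et al. observed this even for their Balanced IPS Estimator. In this paper, we ask how large the effect can be, and whether any estimator can avoid it. Let $U$ be the utility of the target policy and $k$ the size of the smallest retained log. We show that discarding data lowers the variance of balanced IPS by at most $U^2/(2k)$. More generally, the classical Veach–Guibas bound for the balance heuristic can be halved, and the halved bound is sharp. We then show that this guarantee is exactly optimal at every log size. No unbiased estimator that reduces to IPS on a single log, however nonlinear, has a smaller guarantee that vanishes as the logs grow. The same analysis gives a sharp threshold. For deterministic targets and count-valued feedback, such an estimator can be immune to discarding on all problems with $U\le u$ if and only if $u\le 1/2$, and balanced IPS is then immune.

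## 1 Introduction

Search engines, recommenders and ad-placement systems are updated often, so their interaction logs come from many different policies. Counterfactual estimators reuse these logs to predict how a new policy would perform. A basic expectation of such an estimator is that giving it one more log should not make it worse.

Agarwal, Basu, Schnabel and Joachims [1] showed that the inverse propensity score (IPS) estimator fails this expectation. They studied two replacements. Their Weighted IPS Estimator is never hurt by additional data, but its weights depend on unknown variances. Their Balanced IPS Estimator can be computed from the logs, but in their own example its variance falls from 12.43 to 4.27 when one log is deleted. It is natural to regard this as a remaining defect that a better estimator would remove.

In this paper, we determine how much of the defect can be removed. We call the variance saved by discarding data the *harm* that the discarded data was doing. We first compute the worst-case harm for balanced IPS exactly, and find that it is zero in an important special case: click feedback, a deterministic target, and a click rate of at most one half. We then prove a matching lower bound that applies to arbitrary unbiased estimators, including those that estimate weights or fit control variates. The two bounds agree, constants included, for every log size and every utility. In the worst case, the harm that balancing leaves behind cannot be reduced.

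## 2 Related Work

Balanced IPS is the balance heuristic of multiple importance sampling. Veach and Guibas [2] proved that its variance exceeds that of any non-negative weighting by at most $(1/n_{\min}-1/n)U^2$, where $n_{\min}$ is the smallest log size and $n$ the total. The usual bound for defensive mixtures has the same form [3, 4]. Kondapaneni et al. [5] showed that negative weights can beat this bound. Agarwal et al. [1] removed the additive term when the competitor is naive IPS. Theorem 5.2 halves the bound of [2] and contains the result of [1] as a special case.

Several estimators avoid harm given unknown quantities, or in the limit of large logs. Owen and Zhou [4] showed that, with optimal control variate coefficients, the combined estimator is never worse than any single sample used alone. Kallus, Saito and Uehara [6] derived the efficiency bound for multiple loggers and attained it asymptotically. Huh and Seo [7] gave a cross-fitted unbiased estimator whose asymptotic variance is optimal among weighted IPS estimators. Our lower bound shows that no computable unbiased estimator has the guarantee of [4] on all instances, even if all logs are large.

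Whether more data must help has also been studied elsewhere. Examples are the common mean of two normal samples [8], Meng's notion of self-efficiency [9], and risk monotonicity in learning [10, 11]. We are not aware of earlier bounds that cover all unbiased estimators in the multi-logger setting.

Our lower bound combines the Cramér–Rao argument with two old ideas. Godambe and Joshi [12] used an instance with zero variance to pin down a competing estimator. Bahadur and Savage [13] used rare, large outcomes to hide the mean from the sample, and Ben Gal [14] recently applied such contamination to variance estimation in importance sampling.

## 3 Problem Setting

We use the setting of [1] and allow the feedback to be random. Contexts $x$ and actions $y$ range over finite sets. A context is drawn from an unknown distribution $\Pr(x)$, a policy draws an action, and feedback $\delta\ge 0$ is drawn from an unknown distribution that depends on $(x,y)$ and has finite variance. The target policy is $\bar\pi$.

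There are $m$ logging policies, and log $i$ holds $n_i$ samples. All $n=\sum_i n_i$ samples are independent. Every logger gives positive probability to each pair $(x,y)$ with $\bar\pi(y|x)>0$, and all policies can be evaluated everywhere. An *instance* consists of the distributions, the policies and the log sizes. We write

$$
\langle g\rangle=\sum_{x,y:\ \bar\pi(y|x)>0}\Pr(x)\,g(x,y),\qquad
f=\bar\pi(y|x)\,\mathbb E[\delta\mid x,y],\qquad
F=\bar\pi(y|x)^2\,\mathbb E[\delta^2\mid x,y].
$$

The utility of the target is $U=\langle f\rangle$, and $F\ge f^2$. The IPS estimator on log $i$ alone averages $\delta\,\bar\pi(y|x)/\pi_i(y|x)$ over that log. Its variance is $\sigma_i^2/n_i$, where $\sigma_i^2=\langle F/\pi_i\rangle-U^2$.

**Definition 3.1 (Estimator).** An estimator $T$ is any rule, possibly randomized, that maps the policies and logs to a number. It is *unbiased* if $\mathbb E[T]=U$ on every instance. It *extends IPS* if it equals the IPS estimator whenever there is only one log.

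The estimators of [1] and the optimal IPS estimator of [7] all extend IPS.

To *discard* data is to replace each $n_i$ by some $n_i'\le n_i$, not all zero. The choice may depend on the instance, but not on the observed samples. We write $\mathcal D$ for the full data and $\mathcal D'$ for the retained data. The effect of discarding turns out to depend on how small a non-zero IPS term can be.

**Definition 3.2 (Floor).** An instance has floor $w\ge0$ if $F\ge w\,\pi_i f$ at every $(x,y)$ and for every logger $i$.

This holds whenever every non-zero value of $\delta\,\bar\pi/\pi_i$ is at least $w$. Every instance has floor $0$. If the target is deterministic and the feedback is a click or a count, the instance has floor $1$.

**Definition 3.3 (Harm and Regret).** Fix $w$. With suprema over all instances that have floor $w$ and utility $U$, let

$$
\mathrm{Harm}_T(k,U)=\sup\big(\mathrm{Var}_{\mathcal D}[T]-\mathrm{Var}_{\mathcal D'}[T]\big),\qquad
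\mathrm{Reg}_T(k,U)=\sup\big(\mathrm{Var}_{\mathcal D}[T]-\sigma_i^2/k\big).
$$

The first supremum also ranges over all $\mathcal D'$ whose smallest non-empty log has $k$ samples. The second also ranges over all logs $i$ with $n_i=k$.

If $T$ extends IPS, then $\mathrm{Harm}_T\ge\mathrm{Reg}_T$, since one may discard all logs but one. We will bound harm from above and regret from below.

## 4 Balanced Inverse Propensity Scoring

From now on we index the samples by $j=1,\dots,n$. Let $p_j$ be the policy that logged sample $j$, let $s=\sum_j p_j$, and let $W_j=\delta_j\,\bar\pi(y_j|x_j)/p_j(y_j|x_j)$.

**Definition 4.1 (Weighting).** A weighting is a list of real functions $h_j(x,y)$ with $\sum_j h_j=1$, in which samples from the same log share the same function. Its estimator is $\hat U_h=\sum_j h_j(x_j,y_j)\,W_j$.

Naive IPS has $h_j=1/n$. Weighted IPS has $h_j=\lambda_i$ on log $i$. The Balanced IPS Estimator $\hat U_{bal}$ has $h_j=p_j/s$.

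Sample $j$ contributes $\mu_j=\langle fh_j\rangle$ in expectation. These contributions sum to $U$, so $\hat U_h$ is unbiased. By independence,

$$
\mathrm{Var}[\hat U_h]=\Big\langle F\sum_j \frac{h_j^2}{p_j}\Big\rangle-\sum_j\mu_j^2,
\qquad
\mathrm{Var}[\hat U_{bal}]=\Big\langle \frac Fs\Big\rangle-\sum_j\Big\langle \frac{fp_j}{s}\Big\rangle^2. \tag{1}
$$

### 4.1 How Additional Data Can Hurt

Table 1 gives a toy example that we use throughout. There are two contexts and two actions. The target always plays $y_1$, and action $y_2$ always has feedback $0$. The first log holds $k$ samples from the target itself. The second holds $\ell$ samples from a policy that rarely plays $y_1$ in context $x_2$.

| | $x_1$ | $x_2$ |
|---|---|---|
| $\Pr(x)$ | $\alpha$ | $\beta=1-\alpha$ |
| feedback for $y_1$ | $v$ | $H$ with probability $q$, otherwise $0$ |
| $\bar\pi(y_1\mid x)=\pi_1(y_1\mid x)$ | $1$ | $1$ |
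| $\pi_2(y_1\mid x)$ | $1$ | $\epsilon$ |

*Table 1: The toy example, with $0<\alpha<1$ and $v,H>0$. It has floor $w$ whenever $v,H\ge w$.*

The two contexts contribute $a=\alpha v$ and $b=\beta qH$ to the utility $U=a+b$. The first log alone gives variance

$$
\sigma_1^2/k=(av+bH-U^2)/k. \tag{2}
$$

Now use both logs and let $\epsilon\to0$. Then $\langle F/s\rangle\to av/n+bH/k$. Each sample of the first log contributes $a/n+b/k$, and each sample of the second contributes $a/n$. Substituting into (1) gives

$$
\mathrm{Var}_{\mathcal D}[\hat U_{bal}]-\frac{\sigma_1^2}{k}\;\longrightarrow\;\Big(\frac1k-\frac1n\Big)\big(2Ua-a^2-av\big). \tag{3}
$$

The right side can be positive. In the first log, a sample that lands in $x_1$ cannot land in $x_2$, so the errors in the two contexts partly cancel. The second log removes the error in $x_1$, and the cancellation goes with it.

## 5 Bounding the Harm for Balanced IPS

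Having seen how harm arises, we show that the toy example is the worst case. We begin by comparing balanced IPS with an arbitrary weighting.

**Lemma 5.1.** *Let $h_1,\dots,h_n$ be any functions that sum to one. Put $\nu_j=\langle f\,(h_j-p_j/s)\rangle$ and $G=\langle F\,(\sum_j h_j^2/p_j-1/s)\rangle$. Then*

$$
\mathrm{Var}[\hat U_{bal}]-\mathrm{Var}[\hat U_h]=2\sum_j\mu_j\nu_j-\sum_j\nu_j^2-G,
\qquad\text{and}\qquad G\ge\sum_j\nu_j^2 .
$$

*Proof.* The balanced contribution of sample $j$ is $\mu_j-\nu_j$, so the identity follows from (1). Since $\sum_j h_j=1$ and $\sum_jp_j=s$, expanding the square gives

$$
\sum_j\frac{(h_j-p_j/s)^2}{p_j}=\sum_j\frac{h_j^2}{p_j}-\frac1s .
$$

By Cauchy–Schwarz, together with $\langle p_j\rangle\le1$ and $f^2\le F$,

$$
\nu_j^2\le\langle p_j\rangle\,\Big\langle \frac{f^2(h_j-p_j/s)^2}{p_j}\Big\rangle\le\Big\langle \frac{F\,(h_j-p_j/s)^2}{p_j}\Big\rangle .
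$$

Summing over $j$ gives the inequality. ∎

The proof in [2] bounds the two terms of (1) separately. Lemma 5.1 says that a competitor must lose on the first term in order to gain on the second. This is worth a factor of two.

**Theorem 5.2.** *For every weighting $h$,*

$$
\mathrm{Var}[\hat U_{bal}]\le\mathrm{Var}[\hat U_h]+\frac12\sum_j\Big(\mu_j-\frac Un\Big)^2 .
$$

*If $h\ge0$, the last term is at most $\frac12\big(\frac1{n_{\min}}-\frac1n\big)U^2$. For any $m\ge2$ and any log sizes, the constant $\frac12$ in this bound cannot be lowered.*

*Proof.* We have $\sum_j\nu_j=0$. Hence Lemma 5.1 bounds the difference of the variances by

$$
\sum_j\Big[2\Big(\mu_j-\frac Un\Big)\nu_j-2\nu_j^2\Big]\le\frac12\sum_j\Big(\mu_j-\frac Un\Big)^2=\frac12\Big(\sum_j\mu_j^2-\frac{U^2}{n}\Big).
$$

Suppose $h\ge0$. The $\mu_j$ are then non-negative, sum to $U$, and are equal within each log. Thus $\mu_j\le U/n_{\min}$ and $\sum_j\mu_j^2\le U^2/n_{\min}$.

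For sharpness, use Table 1 with $\pi_1$ on the smallest log and $\pi_2$ on all others, and let $h$ use the smallest log only. Take $a=b=U/2$, $q=1$ and $\alpha\to1$, so that $v\to a$. Then $2Ua-a^2-av\to U^2/2$ in (3). ∎

For naive IPS every $\mu_j$ equals $U/n$, which recovers the theorem of [1] that balancing never increases the variance. For weighted IPS we obtain a comparison between the two estimators of that paper:

$$
\mathrm{Var}[\hat U_{bal}]\le\mathrm{Var}[\hat U_{weight}]+\frac{U^2}{2}\Big(\sum_i n_i\lambda_i^2-\frac1n\Big).
$$

When the competitor discards data, the floor gives a stronger bound. It is expressed through the following function.

**Definition 5.3 (Harm Profile).**

$$
\Phi_w(U)=\max_{a\ge0}\big[\,2Ua-a^2-\max(wa,a^2)\,\big]=
\begin{cases}
0, & U\le w/2,\\
(U-w/2)^2, & w/2\le U\le 3w/2,\\
2w(U-w), & 3w/2\le U\le 2w,\\
U^2/2, & U\ge 2w.
\end{cases}
$$

The bracket is concave in $a$. In the four cases it is maximized at $a=0$, $U-w/2$, $w$ and $U/2$. In particular, the maximizer lies in $[0,U)$ when $U>0$.

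**Theorem 5.4.** *Assume the instance has floor $w$, and let $k$ be the size of the smallest non-empty log in $\mathcal D'$. Then*

$$
\mathrm{Var}_{\mathcal D}[\hat U_{bal}]\le\mathrm{Var}_{\mathcal D'}[\hat U_{bal}]+\frac{\Phi_w(U)}{k}.
$$

*In particular, discarding data never lowers the variance if $U\le w/2$. If $w/2<U<w$, then also*

$$
\mathrm{Var}_{\mathcal D}[\hat U_{bal}]\le\frac{w^2}{4U(w-U)}\;\mathrm{Var}_{\mathcal D'}[\hat U_{bal}].
$$

*Proof.* If $U=0$, both estimators vanish, so assume $U>0$. Let $J$ be the set of retained samples and $s'=\sum_{j\in J}p_j$. Balanced IPS on $\mathcal D'$ is $\hat U_h$ with $h_j=p_j/s'$ for $j\in J$ and $h_j=0$ otherwise. In Lemma 5.1 we then have $\mu_j=0$ for $j\notin J$, and

$$
G=\Big\langle F\Big(\frac1{s'}-\frac1s\Big)\Big\rangle,\qquad
\nu_j=\Big\langle fp_j\Big(\frac1{s'}-\frac1s\Big)\Big\rangle\ge0\quad(j\in J).
$$

Define

$$
\kappa=\frac{U^2}{\sum_j\mu_j^2},\qquad a=\frac\kappa U\sum_j\mu_j\nu_j\ge0 .
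$$

Retained samples from the same log have equal $\mu_j$, so $\mu_j\le U/k$ and $\kappa\ge k$. Lemma 5.1 and Cauchy–Schwarz give

$$
G\ge\sum_j\nu_j^2\ge\frac{(\sum_j\mu_j\nu_j)^2}{\sum_j\mu_j^2}=\frac{a^2}{\kappa}.
$$

The floor gives $G\ge w\nu_j$ for each $j\in J$. Averaging these inequalities with weights $\mu_j/U$ gives $G\ge wa/\kappa$. The identity in Lemma 5.1 now yields

$$
\mathrm{Var}_{\mathcal D}[\hat U_{bal}]-\mathrm{Var}_{\mathcal D'}[\hat U_{bal}]
\le\frac{2Ua-a^2-\max(wa,a^2)}{\kappa}\le\frac{\Phi_w(U)}{\kappa}, \tag{4}
$$

which proves the first claim.

The floor also gives $\langle F/s'\rangle\ge w\mu_j$ for $j\in J$. The same averaging gives $\langle F/s'\rangle\ge wU/\kappa$, so $\mathrm{Var}_{\mathcal D'}[\hat U_{bal}]\ge U(w-U)/\kappa$ by (1). For $w/2<U<w$, inequality (4) therefore bounds the ratio of the variances by

$$
1+\frac{(U-w/2)^2}{U(w-U)}=\frac{w^2}{4U(w-U)}. \qquad ∎
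$$

The theorem places no limit on the number of loggers or on the size of the importance weights. For a deterministic target whose click rate is at most one half, balanced IPS should always be given all the data.

## 6 Limits for All Unbiased Estimators

We now ask whether another estimator can do better. It could, for instance, inspect the logs, notice that it is facing the toy example, and ignore the second log. The obstacle is the case $q=0$, in which the second log is by far the better one. A good estimator must report almost exactly $a$ in that case. It must therefore do the same whenever no feedback $H$ has been observed, and unbiasedness then forces a large variance on the remaining outcomes.

We write $\mathbb E_q$ and $\mathrm{Var}_q$ for the instance of Table 1 with parameter $q$ and $\epsilon=\ell^{-2}$.

**Lemma 6.1.** *Fix $k,\alpha,v,H$ and $q\in(0,1)$. Let $T$ be unbiased, and assume $\mathrm{Var}_0[T]\to0$ as $\ell\to\infty$. Then*

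$$
\liminf_{\ell\to\infty}\mathrm{Var}_q[T]\ge\frac{bH}{k}\cdot\frac{(1-q)^2}{1-2q-(k-1)\beta q+k^2q^2}-b^2, \tag{5}
$$

$$
\liminf_{\ell\to\infty}\mathrm{Var}_q[T]\ge\frac{b^2}{(1-\beta q)^{-k}-1}. \tag{6}
$$

*Proof.* Averaging out any internal randomness preserves unbiasedness and does not increase either variance. So we may take $T$ to be a function of the data, which has finitely many possible values. Put $R=T-a$ and $\eta=\mathbb E_0[R^2]=\mathrm{Var}_0[T]$. Note that $\mathrm{Var}_q[T]=\mathbb E_q[R^2]-b^2$.

Let $N$ be the number of samples with context $x_2$ and action $y_1$, and let $X$ be the number of those with feedback $H$. The probability of a data set is $q^X(1-q)^{N-X}$ times a factor that does not depend on $q$. Consequently, for every function $Z$ of the data,

$$
\mathbb E_q[Z\,\mathbf 1_{X=0}]=\mathbb E_0[Z\,(1-q)^N]. \tag{7}
$$

Unbiasedness says that $\mathbb E_q[R]=\beta Hq$ for all $q$. Differentiating this polynomial identity and multiplying by $q(1-q)$ gives

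$$
\mathbb E_q[R\,(X-qN)]=(1-q)\,b .
$$

By (7) and $qN(1-q)^N\le1$, the event $X=0$ contributes at most $\sqrt\eta$ in absolute value to this expectation. Applying Cauchy–Schwarz on the event $X\ge1$, we get, for all large $\ell$,

$$
\mathbb E_q[R^2]\ge\frac{\big((1-q)b-\sqrt\eta\big)^2}{D},\qquad D=\mathbb E_q\big[(X-qN)^2\,\mathbf 1_{X\ge1}\big]. \tag{8}
$$

Given $N$, the count $X$ is binomial with parameters $N$ and $q$. Using $(1-q)^N\ge1-qN$,

$$
D=q(1-q)\,\mathbb E[N]-q^2\,\mathbb E[N^2(1-q)^N]\le q(1-q)\,\mathbb E[N]-q^2\,\mathbb E[N^2]+q^3\,\mathbb E[N^3].
$$

Now $N=N_1+N_2$, with independent $N_1\sim\mathrm{Bin}(k,\beta)$ and $N_2\sim\mathrm{Bin}(\ell,\beta\ell^{-2})$. All moments of $N_2$ tend to zero. Moreover,

$$
\mathbb E[N_1]=k\beta,\qquad \mathbb E[N_1^2]=k\beta\,\big(1+(k-1)\beta\big),\qquad \mathbb E[N_1^3]\le k^3\beta .
$$

Hence $D$ converges to a positive limit that is at most $k\beta q\,[\,1-2q-(k-1)\beta q+k^2q^2\,]$. Substituting this into (8), and using $\eta\to0$ and $b^2/(\beta q)=bH$, proves (5).

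For (6), equation (7) gives $\mathbb E_q[R\,\mathbf 1_{X\ge1}]\ge b-\sqrt\eta$. By Cauchy–Schwarz, $\mathbb E_q[R^2]\ge(b-\sqrt\eta)^2/\mathbb P_q(X\ge1)$ for large $\ell$. Finally, $\mathbb P_q(X\ge1)\to1-(1-\beta q)^k$. Subtracting $b^2$ proves (6). ∎

We can now prove the main result.

**Theorem 6.2.** *Fix $w\ge0$. Let $T$ be any unbiased estimator with $\limsup_{\ell\to\infty}\mathrm{Reg}_T(\ell,U)\le0$ for every $U>0$. Then, for every $k\ge1$ and $U>0$,*

$$
\mathrm{Reg}_T(k,U)\ge\frac{\Phi_w(U)}{k}.
$$

*Consequently, every unbiased estimator that extends IPS, and whose harm tends to zero as $k\to\infty$ for each $U$, satisfies*

$$
\mathrm{Harm}_T(k,U)\;\ge\;\mathrm{Harm}_{bal}(k,U)=\frac{\Phi_w(U)}{k}\qquad\text{for all }k\ge1,\ U>0.
$$

*Proof.* Choose $a\in(0,U)$, and choose $v$ with $v>a$ and $v\ge w$. Set $\alpha=a/v$ and $b=U-a$. For large $H\ge w$, set $q=b/(\beta H)\in(0,1)$. The instance with this $q$ has utility $U$, the instance with $q=0$ has utility $a$, and both have floor $w$.

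At $q=0$, the IPS terms of the second log take only the values $0$ and $v$. Therefore

$$
0\le\mathrm{Var}_0[T]\le v^2/\ell+\mathrm{Reg}_T(\ell,a).
$$

So $\mathrm{Var}_0[T]\to0$, and Lemma 6.1 applies.

Let $H\to\infty$ with $k,\alpha,v,b$ fixed, so that $q=O(1/H)$. The fraction in (5) that multiplies $bH/k$ equals $1+(k-1)\beta q+O(q^2)$. Since $\beta qH=b$, the right side of (5) equals

$$
\frac{bH}{k}+\frac{k-1}{k}\,b^2-b^2+O(1/H)=\frac{bH-b^2}{k}+O(1/H).
$$

For every $\ell$ and $H$, the regret $\mathrm{Reg}_T(k,U)$ is at least $\mathrm{Var}_q[T]$ minus the variance in (2). The terms $bH/k$ cancel. Letting first $\ell\to\infty$ and then $H\to\infty$ gives

$$
\mathrm{Reg}_T(k,U)\ge\frac{U^2-b^2-av}{k}=\frac{2Ua-a^2-av}{k}. \tag{9}
$$

The infimum of $av$ over the allowed $v$ is $\max(wa,a^2)$. Taking the supremum over $a\in(0,U)$ gives $\Phi_w(U)/k$.

The second claim follows from $\mathrm{Harm}_T\ge\mathrm{Reg}_T$. For balanced IPS, Theorem 5.4 supplies both the hypothesis and the matching upper bound. ∎

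The proof allows $T$ to know the context distribution, and indeed everything about the instance except $q$. The bound on regret does not require $T$ to extend IPS, so it also covers unbiased doubly robust estimators.

**Corollary 6.3 (Threshold).** *Consider deterministic targets and feedback in $\{0,1,2,\dots\}$. Fix $u>0$ and a minimum size $k_0$ for non-empty logs. The following are equivalent.*

1. *Some unbiased estimator that extends IPS is never improved by discarding data on any instance with $U\le u$.*
2. *Balanced IPS has this property.*
3. *$u\le1/2$.*

*Proof.* These instances have floor $1$, so Theorem 5.4 shows that (3) implies (2). Clearly (2) implies (1).

Suppose (1) holds with $u>1/2$. Repeat the proof of (9) with $k=k_0$, $U=\min(u,1)$, $a=U-1/2$, $v=1$ and integer $H$. The two instances on which it uses a regret bound have integer feedback and utility at most $u$. By (1), the estimator is no worse than either single log on both. So (9) becomes $0\ge(U-1/2)^2/k_0$, a contradiction. ∎

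### 6.1 Quantifying the Harm for Click Data

The instances behind Theorem 6.2 have rare, large feedback, and the harm is a small part of their total variance. With binary feedback, the unavoidable harm can instead be most of the variance.

**Theorem 6.4.** *Let $1/2<u<1$. Consider deterministic targets, feedback in $\{0,1\}$, utilities $U\le u$, and logs of size at least $k$. If an unbiased estimator satisfies $\mathrm{Var}_{\mathcal D}[T]\le\rho\,\min_i\sigma_i^2/n_i$ on all such instances, then*

$$
\rho\ge\frac{k}{(k+1)^2\big((1+1/k)^k-1\big)}\cdot\frac1{u(1-u)} .
$$

*For $k=1$ the right side is $1/(4u(1-u))$, and balanced IPS attains this factor against every way of discarding data.*

*Proof.* In Table 1 take $v=H=1$, $b=1/(k+1)$ and $\alpha=u-b$. Then $q=b/\beta$ lies in $(0,1)$ because $u<1$. At $q=0$ the second log gives $\mathrm{Var}_0[T]\le\rho/\ell$, so Lemma 6.1 applies. Since $\beta q=b$, inequality (6) gives

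$$
\liminf_{\ell\to\infty}\mathrm{Var}_q[T]\ge\frac1{(k+1)^2\big((1+1/k)^k-1\big)} .
$$

The first log alone has variance $u(1-u)/k$, which proves the bound. The last claim is Theorem 5.4 with $w=1$, because $1/(4U(1-U))$ increases on $[1/2,1)$. ∎

Letting $u\to1$ shows that, whatever the minimum log size, no unbiased estimator stays within a constant factor of the best single log on all click data.

## 7 Further Analysis

### 7.1 How close do examples come to the bounds?

Table 2 evaluates (2) and (3) for click feedback, with $\alpha=0.4$, $k=100$ and $\ell=900$. The values are computed from the formulas, not simulated. At $U=0.9$, using ten times as much data multiplies the variance by 2.6, which is close to the largest possible factor.

| $U$ | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|
| Relative variance | 0.42 | 1.00 | 2.60 | 22.1 |
| Bound of Theorem 5.4 | 1 | 1.19 | 2.78 | 25.3 |

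*Table 2: Variance of balanced IPS on both logs, relative to the first log alone, as $\epsilon\to0$.*

In the example of [1], we have $U=8.2$ and one sample per log. The harm there is $12.43-4.27=8.16$. Theorem 5.2 bounds it by $16.81$, while the bound of [2] is $33.62$.

### 7.2 What does complete immunity cost?

Call an estimator *monotone* if discarding data never lowers its variance on any instance. By Theorem 6.2, no unbiased monotone estimator extends IPS. Monotone estimators do exist, but they must lose accuracy even when there is only one log.

**Proposition 7.1.** *Suppose an unbiased monotone estimator has variance at most $(\sigma_1^2+cU^2)/k$ on every single log of size $k\ge2$. Then $c\ge1/2$. Such an estimator exists with $c=1$.*

*Proof.* Monotonicity gives $\mathrm{Reg}_T(k,U)\le cU^2/k$ for $k\ge2$. Theorem 6.2 with $w=0$ then gives $c\ge1/2$.

For the construction, write $z_j=(x_j,y_j)$ and let $\xi$ be an independent random sign. For $n\ge2$ put

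$$
\hat K=\frac1{n(n-1)}\sum_{j\ne j'}W_jW_{j'}\sum_{t=1}^n\frac{p_t(z_j)\,p_t(z_{j'})}{s(z_j)\,s(z_{j'})}\ge0,
\qquad T=\hat U_{bal}+\xi\sqrt{\hat K}.
$$

By independence, $\mathbb E[\hat K]=\sum_t\langle fp_t/s\rangle^2$. So $T$ is unbiased, and (1) gives $\mathrm{Var}[T]=\langle F/s\rangle$. This cannot increase when samples are added, and it equals $(\sigma_1^2+U^2)/k$ on a single log.

For $n=1$ put $T=(1+\xi)W_1$. Its variance is $2\langle F/s\rangle-U^2\ge\langle F/s\rangle$, so monotonicity also holds at the first step. ∎

The construction adds noise, and it serves only to locate the price of monotonicity within a factor of two.

### 7.3 How does this fit with asymptotic optimality?

The limiting variances of the estimators in [6, 7] do not increase when logs are added. Those results fix the distributions and the policies, and then let the logs grow. Theorem 6.2 shows that the resulting protection cannot be uniform over instances. For every unbiased estimator, the worst-case regret either fails to vanish, or is at least that of balanced IPS at every log size.

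## 8 Conclusion

We determined how much throwing away data can help when evaluating a policy from multiple logs. For balanced IPS the worst-case gain is exactly $\Phi_w(U)/k$. It is at most $U^2/(2k)$, and it is zero when the utility is at most half the floor. No unbiased estimator that extends IPS has a smaller vanishing guarantee.

Three questions remain open. For purely binary feedback, our lower bound is exact only when a log may hold a single sample, and nonlinear estimators might push the threshold above one half when all logs are large. The exact price of monotonicity in Proposition 7.1 lies between $1/2$ and $1$. Finally, our lower bounds rely on unbiasedness, and they do not settle the corresponding question for the mean squared error of clipped or self-normalized estimators.
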